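# Convergence of gradient descent on ReLU networks filters only the smallest eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth loss, gradient descent with step size $\alpha$ generically cannot converge to a point whose largest Hessian eigenvalue exceeds $2/\alpha$. We show that this principle fails for ReLU networks, and we determine what replaces it. Consider an interpolating solution of a smooth model, with normalized inputs. If a single eigenvalue of its tangent kernel is below $2/\alpha$, one can attach a ReLU branch that changes the Hessian arbitrarily little and makes gradient descent converge linearly from an open set of initializations. The other eigenvalues may be arbitrarily large. The threshold on the smallest eigenvalue is sharp, and the conclusion survives perturbations of the data and of the step size. The classical bound already fails by an arbitrary factor for two hidden neurons and two samples. The proofs treat the ReLU units as a quantized feedback controller operated by gradient descent itself. We also prove a filtering theorem for switching optimizers, which bounds the instability that a given number of activation patterns can compensate.

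## 1 Introduction

A standard explanation of the preference of gradient descent for flat minima is that it cannot converge to sharp ones. This idea underlies the stability approach to generalization [19, 13, 17] and the usual reading of the edge of stability [6]. Bolte, Le and Pauwels [3] gave it a general form, which they call *eigenvalue filtering*. For a $C^2$ definable loss, all but finitely many step sizes $\alpha$ and almost every initialization, a limit of gradient descent has its Hessian spectrum in $[0,2/\alpha]$. Their experiments use ReLU networks, and they leave the nonsmooth case open.

One may expect the extension to be technical. Kinks have measure zero, the gradient map remains nonsingular [7], and the jumps of the gradient vanish as the loss tends to zero. We show instead that the conclusion changes.

**Setting.** Let $(\xi_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, be a dataset with $n\ge2$, and write $\tilde\xi=(\xi,1)$. The data are *admissible* if the inputs are distinct and $\langle\tilde\xi_i,\tilde\xi_j\rangle\neq0$ for all $i,j$. For a network $\Phi$ with parameters $x$, set
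$$R(x)=(\Phi(x,\xi_i)-y_i)_{i\le n},\qquad f=\tfrac12\|R\|^2 .$$
Let $\sigma(t)=\max(t,0)$, with $\sigma'(0)=0$. A *mask* $s$ declares each ReLU unit on or off at each sample. Freezing it gives smooth functions $R^s$ and $f^s$. If $s$ is the mask at $x$, automatic differentiation returns $J(x)=\operatorname{Jac}R^s(x)$ and $H(x)=\nabla^2f^s(x)$. We study
$$x_{k+1}=x_k-\alpha J(x_k)^\top R(x_k). \tag{1}$$
The tangent kernel is $K=JJ^\top$. At zero loss it has the same nonzero eigenvalues as $H$.

A run is *successful* if it converges linearly to a zero of $f$ and is not eventually constant. Given a step size and a dataset, a property of runs holds *robustly* if, for some $x_0$, it holds for all triples (initialization, step size, dataset) near $(x_0,\alpha,\text{data})$. Such a property has positive probability under Gaussian initialization, and no genericity assumption removes it.

Let $\phi(\theta,\xi)$ be any model, and let $\bar\theta$ interpolate the data. Assume that $\phi$ is $C^2$ near each $(\bar\theta,\xi_i)$. Denote its kernel and loss Hessian at $\bar\theta$ by $\bar K$ and $\bar H$. We attach a ReLU branch and train all the parameters:
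$$\Phi(x,\xi)=\phi(\theta,\xi)+a^\top\sigma\big(V\sigma(W\tilde\xi)\big),\qquad x=(\theta,a,V,W). \tag{2}$$

**Theorem 1.1 (Only the smallest eigenvalue is filtered).** *Suppose that the data are admissible, the inputs lie on a sphere, and $\bar K$ has a positive diagonal.*

1. *If $\lambda_{\min}(\bar K)<2/\alpha$, then for every $\varepsilon>0$ and all large enough widths the following holds robustly: the run is successful, and*
$$\|\theta_k-\bar\theta\|\le\varepsilon,\qquad \|H(x_k)-\operatorname{diag}(\bar H,0)\|\le\varepsilon\qquad\text{for all }k. \tag{3}$$
2. *If $\lambda_{\min}(\bar K)>2/\alpha$, then some neighborhood of $\bar\theta$ contains $\lim\theta_k$ for no successful run, whatever the widths.*

The first part puts no condition on $\lambda_{\max}(\bar K)$. The sharpness measured along the run can be $10^6/\alpha$ at every iteration while the loss tends to zero geometrically. For smooth definable networks, the threshold in [3] is set by $\lambda_{\max}$. A ReLU branch moves it to the other end of the spectrum.

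Section 3 treats plain feed-forward networks. With two hidden layers, every admissible dataset can be interpolated at step sizes for which the classical filter excludes *every* parameter. With one hidden layer, two neurons suffice to violate the bound by any factor.

### 1.1 Related work

| Setting | Constraint on generic convergent runs | Reference |
|---|---|---|
| Smooth loss, small steps | No negative Hessian eigenvalue | [9] |
| Smooth loss, generic steps | Hessian spectrum in $[0,2/\alpha]$ | [3]; see also [2, 14] |
| ReLU network, no kink at the limit | The same, by nonsingularity of the gradient map | [7]; see also [5] |
| ReLU network, successful run | $\lambda_{\min}(K)<2/\alpha$ infinitely often; no bound on $\lambda_{\max}$ | Theorems 2.1, 2.2 |
| $N$ pieces sharing an unstable cone | Volume expansion at most $N$ | Theorem 2.3 |

The closest work on kinks is by Mulayoff, Michaeli and Soudry [13], who derive stability conditions at nondifferentiable minima. They require stability from a full ball of initial conditions. Our limits attract a cone of initial conditions, in the spirit of Milnor's attractors [12], so there is no conflict. Our results do show that the curvature bound assumed in [13, 17] does not follow from convergence alone. Katende [8] observes that smoothness bounds break down across kinks. We know of no earlier robust example of convergence above $2/\alpha$ for a ReLU network.

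Several ideas come from control theory. Switching can stabilize unstable linear systems [10], and so can periodic output feedback [1]. Our homogeneous controller resembles the zooming quantizers of Brockett and Liberzon [4]. The counting in Theorem 2.3 is that of the data-rate theorem [15, 18]. The difficulty here is that the feedback must be the gradient of the same loss as the system it controls, and its own weights are trained.

## 2 Large step analysis at nonsmooth minima

The first result removes the normalization of the inputs and makes the widths uniform in the step size. We use the convention $2/0=\infty$.

**Theorem 2.1 (Stabilization).** *Let the data be admissible, let $\xi_1$ be a vertex of the convex hull of the inputs, and assume $\bar K_{11}>0$. Let $\lambda$ be an eigenvalue of $\bar K$ with an eigenvector whose first entry is nonzero. Fix $\varepsilon>0$ and a compact interval $I\subset(0,2/\lambda)$. For all large enough widths and every $\alpha\in I$, it holds robustly that the run on (2) is successful and satisfies (3).*

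**Theorem 2.2 (The remaining filter).** *Let $\Phi$ be any ReLU network, or any model of the form (2). Suppose that a run of (1) has finite length, is not eventually constant, and converges to a zero of $f$ near which the maps $R^s$ are $C^2$. Then $\lambda_{\min}(K(x_k))<2/\alpha$ for infinitely many $k$.*

These results imply Theorem 1.1. Points of a sphere are all vertices, so after relabeling we can take $\lambda=\lambda_{\min}(\bar K)$ in Theorem 2.1. For the second part, $K(x_k)$ dominates the kernel of $\phi$ at $\theta_k$.

### 2.1 Filtering with finitely many pieces

Large eigenvalues can be stabilized, but when the pieces have close Jacobians this takes many pieces. Say that matrices $A_s$ *share a $(j,\mu)$-cone*, with $\mu>1$, if there is a splitting $\mathbb R^m=E\oplus F$ into normed spaces, with $\dim E=j$, such that
$$v\ne0,\ |v_F|\le|v_E|\quad\Longrightarrow\quad |(A_sv)_F|<|(A_sv)_E|\ \text{ and }\ |(A_sv)_E|>\mu|v_E|$$
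for every $s$. Definability refers to an o-minimal structure, as in [3].

**Theorem 2.3 (Switching optimizers).** *Let $D$ be invertible, let $g^1,\dots,g^L:\mathbb R^m\to\mathbb R^m$ be $C^1$ and definable, and set $G^s(x)=Dx-\alpha g^s(x)$. For all but finitely many $\alpha>0$ and almost every $x_0$, the following holds for every convergent sequence $x_{k+1}=G^{s_k}(x_k)$. If $N$ maps are used infinitely often and their Jacobians at the limit share a $(j,\mu)$-cone, then $\mu^j\le N$.*

A single matrix of spectral radius larger than one has such a cone. The case $L=1$ therefore recovers [3, Theorem 1.1].

### 2.2 A homogeneous model of the dynamics

We concentrate all kinks on the first sample. Let $z\in\mathbb R^q$ collect first-layer preactivations that vanish there at the minimum, and let $w\in\mathbb R^n$ be the part of the residual due to the other parameters. To first order, (1) becomes
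$$T(w,z)=\big(w-\alpha K_0r,\ \ z-\alpha B^\top r-\alpha r_1\nabla\Psi(z)\big),\qquad r=w+Bz+\Psi(z)e_1. \tag{4}$$
Here $K_0\succ0$ and $B\in\mathbb R^{n\times q}$. The function $\Psi$ is $C^2$ and positively homogeneous of degree one, with bounded gradient, on an open cone $\mathcal O\subset\mathbb R^q\setminus\{0\}$.

We say that $T$ has an *attracting periodic ray* if it has an orbit in $\mathbb R^n\times\mathcal O$ with $X_p=\gamma X_0$, where $\gamma\in(0,1)$ is an algebraically simple eigenvalue of $\operatorname{Jac}T^p(X_0)$ and all other eigenvalues have smaller modulus.

Write $\omega=(x,\alpha,\text{data})$. A network is *$\eta$-close to $T$ at $\bar\omega$* if the step size in $\bar\omega$ is that of $T$ and the following holds. There are a $C^1$ map $S(\omega)\in\mathbb R^n$, with Jacobian $J_S$ in $x$, and a matrix $Z$ with orthonormal rows, continuous in the data, such that, with $z=Zx$:

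- at $\bar\omega$, one has $S=0$, $z=0$, $B=J_SZ^\top$ and $K_0=J_S(I-Z^\top Z)J_S^\top$;
- for $\omega$ near $\bar\omega$ with $z\in\mathcal O$, there is $\hat g$ with $\|\hat g-\nabla\Psi(z)\|\le\eta$ and
$$R=S+\langle\hat g,z\rangle e_1,\qquad J=J_S+e_1\hat g^\top Z+O(\|z\|). \tag{5}$$

**Lemma 2.4 (Transfer).** *If $T$ has an attracting periodic ray, there is $\eta>0$, depending only on $T$, with the following property. For any network $\eta$-close to $T$ at $\bar\omega$ and any neighborhood of $\bar\omega$, it holds robustly that the run is successful, stays in that neighborhood, and has $z_k\in\mathcal O$ for all $k$.*

On the positive orthant, call $\Psi$ *of polynomial type* if $\Psi(z)=\langle\mathbf 1,z\rangle\,\psi(z/\langle\mathbf 1,z\rangle)$ for a polynomial $\psi$.

**Proposition 2.5 (Design of the feedback).** *Let $\lambda<2/\alpha$ be an eigenvalue of $K_0\succ0$ whose spectral projector satisfies $\Pi e_1\ne0$. Let $q=n+3$. Suppose that $B$ has range $e_1^\perp$ and that $\ker B$ contains a vector with positive entries. For every $\varepsilon>0$ there are $\Psi$ of polynomial type and an open cone $\mathcal O$ in the positive orthant such that $T$ has an attracting periodic ray and*
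$$\|\nabla\Psi\|\le\|B\|/\|\Pi e_1\|+\varepsilon\quad\text{on }\mathcal O .$$

**Lemma 2.6 (Realization by ReLU units).** *Let $\Psi$ be of polynomial type and $\eta>0$. There is a finite family $(b_s,u_s)\in\mathbb R\times\mathbb R^q$ such that, for it and for all nearby families,*
$$\Big\|\sum_s b_s\sigma'(\langle u_s,z\rangle)u_s-\nabla\Psi(z)\Big\|\le\eta\quad\text{on the positive orthant.}$$

### 2.3 Sketch of proof of Theorem 2.1 and remarks

The Hessian of a least-squares loss is $J^\top J+\sum_iR_i\nabla^2R_i$. For a smooth model, the second term vanishes at zero loss. In (4) it equals $r_1\nabla^2\Psi(z)$, which is homogeneous of degree zero. It therefore keeps its size as $(w,z)\to0$.

The one stable eigenvalue provides an orbit of (4) that shrinks geometrically while $z$ cycles through finitely many rays. This fixes $\nabla\Psi$ on those rays and leaves $\nabla^2\Psi$ free. We use these free Hessians as a periodic feedback that annihilates every perturbation transverse to the orbit.

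We then replace $\Psi$ by a piecewise linear function. Its second derivative is carried by the kinks, so the Hessian of each piece no longer shows it. The run depends only on $\nabla\Psi$, which is approximated uniformly, so it still converges. The construction works for any value of $\sigma'(0)$ in $[0,1]$.

Appendix A gives the full proof. Theorems 2.2 and 2.3 are proved in Appendix B.

## 3 Applications to feed-forward networks

The proofs for this section are in Appendix C. The loss is quadratic in the output weights, so its second derivatives in these variables are well defined even at kinks. They bound from below the sharpness of every adjacent piece.

### 3.1 Two hidden layers and arbitrary labels

Take $\phi(\theta,\xi)=\theta\in\mathbb R$. Then (2) is a fully connected network with biases in the first and output layers.

**Proposition 3.1.** *Fix an admissible dataset, $M>0$ and a compact interval $I\subset(0,2)$. For all large enough widths and every $\alpha\in I$, it holds robustly that the run is successful and that $\partial^2f/\partial a_j^2>M$ at its limit, for some output weight $a_j$.*

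*Convergence when no point passes the filter.* At every parameter $\partial^2f/\partial\theta^2=n$, so the classical bound forbids convergence for $\alpha>2/n$. Proposition 3.1 reaches step sizes $n$ times larger, and the labels may be pure noise.

### 3.2 One hidden layer

**Proposition 3.2.** *Consider the univariate network*
$$\Phi(x,\xi)=\theta+a_1\sigma(\langle w_1,\tilde\xi\rangle)+a_2\sigma(\langle w_2,\tilde\xi\rangle).$$
*For every $M>0$ there are a two-point dataset and a step size $\alpha$ for which it holds robustly that the run is successful and that $\partial^2f/\partial a_1^2>M/\alpha$ at its limit.*

*A single kink suffices.* This network has all the usual biases. The run alternates between two masks, each of which is strongly unstable. Their Hessians are far apart, and the next result shows that this is necessary.

### 3.3 Few kinks and small jumps

**Proposition 3.3.** *For a ReLU network, all but finitely many $\alpha$ and almost every $x_0$, the following holds. Suppose that the run converges to a point where $\kappa$ preactivations vanish, counted over all units and samples. Suppose that the Hessians there of the masks used infinitely often are within $\varepsilon>0$ of a positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If $\lambda_j>\max(2/\alpha,\lambda_{j+1})+3\varepsilon$, then*
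$$\lambda_j\le\frac{1+2^{\kappa/j}}{\alpha}+\frac32\varepsilon .$$

*One bit per kink.* For $\kappa=0$ we recover the threshold $2/\alpha$. When the jumps are small, each additional kink at most doubles the volume expansion that can be compensated.

## 4 Conclusion

Eigenvalue filtering does not extend to ReLU networks as an almost-everywhere statement. In the setting of Theorem 1.1, linear convergence constrains the smallest eigenvalue of the tangent kernel and no other. A bound on the top of the spectrum needs further information, such as the number of kinks and the size of their jumps.

Our basins are open but may be very small, and we do not claim that typical training runs enter them. Theorem 2.1 uses a second hidden layer without biases. For networks with biases in every layer, Proposition 3.2 disproves the classical filter, but we have not determined the exact threshold. We also do not know whether finite length can be dropped from Theorem 2.2.

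## A Proof of Theorem 2.1

### A.1 Proof of Lemma 2.4

**An absorbing cone.** Let $A=\operatorname{Jac}T^p(X_0)$. Homogeneity gives $AX_0=\gamma X_0$. Let $E$ be the invariant complement of $X_0$, with a norm $|\cdot|$ in which $A|_E$ has norm less than $\gamma$. For $e\in E$,
$$T^p(X_0+e)=\gamma X_0+Ae+o(|e|).$$
So for small $\delta$, the map $T^p$ is defined on the compact disc $\{X_0+e:|e|\le\delta\}$ and sends it into the open set
$$\{s(X_0+e):\ 0<s<(1+\gamma)/2,\ |e|<\delta\}.$$
By compactness there is $\eta_0>0$ such that the same holds for $p$ steps of any perturbed orbit with
$$\|Y_{k+1}-T(Y_k)\|\le\eta_0\|Y_k\|. \tag{6}$$
Let $\mathcal C=\{s(X_0+e):s>0,\ |e|<\delta\}$. By homogeneity and induction, a sequence that starts in $\mathcal C$ stays in $\mathbb R^n\times\mathcal O$ and satisfies $\|Y_k\|\le C\gamma_1^k\|Y_0\|$ for as long as (6) holds. Here $C$ and $\gamma_1<1$ are fixed.

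**Comparison with the network.** Put $Y=\pi(\omega)=(S(\omega)-Bz,\,z)$. At $\bar\omega$, the derivative of $\pi$ in $x$ has blocks $J_S(I-Z^\top Z)$ and $Z$. Its Gram matrix is $\operatorname{diag}(K_0,I)$, so it is onto.

Let $\omega$ be near $\bar\omega$ with $z\in\mathcal O$, and denote one step of (1) by a prime. By (5), $\|R-r(Y)\|\le\eta\|z\|$, and both $R$ and $x'-x$ are $O(\|Y\|)$. Moreover,
$$x'-x=-\alpha(J_S^\top R+R_1Z^\top\hat g)+o(\|Y\|),$$
where the relative error tends to zero as $\omega\to\bar\omega$. Applying the derivative of $\pi$ gives
$$Y'-Y=-\alpha\big(K_0R,\ B^\top R+R_1\hat g\big)+o(\|Y\|).$$
For $\eta\le1$ we obtain $\|Y'-T(Y)\|\le(C_T\eta+o(1))\|Y\|$, where $C_T$ depends only on $T$. Choose $\eta$ with $C_T\eta<\eta_0$. Then (6) holds on a neighborhood $\mathcal U$ of $\bar\omega$, which we may shrink freely.

**Conclusion.** Start in $\pi^{-1}(\mathcal C)$, close enough to $\bar\omega$. While the run is in $\mathcal U$, its length is $O(\|Y_0\|)$, so it never leaves $\mathcal U$. Both $x_{k+1}-x_k$ and $R(x_k)$ decay geometrically. Since $z_k\ne0$ and $z_k\to0$, the run is not eventually constant. These starting triples form an open set. It contains triples with the step size and data of $\bar\omega$, because $\pi$ is a submersion in $x$ and $\pi(\bar\omega)=0$. ∎

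### A.2 Proof of Proposition 2.5

**Step 1: a shrinking orbit.** Take $\mu\in(\lambda,2/\alpha)$ close to $\lambda$, with $\mu\ne1/\alpha$. Set $\tau=1-\alpha\mu$, so that $0<|\tau|<1$, and let $\varsigma$ be its sign. As $\mu\downarrow\lambda$,
$$m_\mu:=\langle e_1,(\mu I-K_0)^{-1}e_1\rangle=\frac{\|\Pi e_1\|^2}{\mu-\lambda}+O(1)\to+\infty .$$
Define
$$\bar r=(\mu I-K_0)^{-1}e_1/m_\mu,\qquad \kappa=1/(\mu m_\mu)>0,\qquad \bar w=\bar r-\kappa e_1 .$$
Then $\bar r_1=1$ and $K_0\bar r=\mu\bar w$. As $\mu\downarrow\lambda$, we have $\kappa\to0$, and both $\bar r$ and $\bar w$ tend to $\Pi e_1/\|\Pi e_1\|^2$.

The kernel of $B$ has dimension four. Take an orthonormal basis $o_1,\dots,o_4$ of it and $b\in(0,1)$ such that $o_1\pm bo_2$ have positive entries. For an even $p\ge4$ and a small $\delta\ge0$, put
$$\zeta_t=c\Big(o_1+(-1)^tb\,o_2+\delta\cos\tfrac{2\pi t}{p}\,o_3+\delta\sin\tfrac{2\pi t}{p}\,o_4\Big).$$
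Choose $c>0$ so that $\langle\zeta_t-|\tau|\zeta_{t+1},\zeta_t\rangle=\alpha\kappa$. The left side does not depend on $t$ and is at least $c^2b^2$, so $c\to0$ as $\mu\downarrow\lambda$. Set
$$X_t=(\tau^t\bar w,\ |\tau|^t\zeta_t),\qquad g_t=\frac{\varsigma^t}{\alpha}\big(\zeta_t-|\tau|\zeta_{t+1}\big)-B^\top\bar r .$$

Suppose that $\nabla\Psi(\zeta_t)=g_t$ for all $t$. Euler's identity gives $\Psi(|\tau|^t\zeta_t)=\tau^t\kappa$, so $r(X_t)=\tau^t\bar r$. Substituting in (4) yields $T(X_t)=X_{t+1}$. Also $X_p=\tau^pX_0$.

Equip the state space with the inner product $[(w,z),(w',z')]=\langle w,K_0^{-1}w'\rangle+\langle z,z'\rangle$. Define
$$J_t(w,z)=w+Bz+\langle g_t,z\rangle e_1,\qquad J_t^*v=(K_0v,\ B^\top v+v_1g_t),\qquad A_t=I-\alpha J_t^*J_t .$$
The map $A_t$ is self-adjoint and $A_tX_t=X_{t+1}$. Differentiating (4) gives
$$\operatorname{Jac}T(X_t)=A_t+\operatorname{diag}(0,N_t),\qquad N_t=-\alpha\varsigma^t\nabla^2\Psi(\zeta_t). \tag{7}$$
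We will choose symmetric matrices $N_t$ with $N_t\zeta_t=0$, and construct $\Psi$ afterwards.

In Steps 2 and 3 we take $\delta=0$, so that nothing depends on $p$. We fix $\mu$ so close to $\lambda$ that
$$\|g_t\|<\|B\|/\|\Pi e_1\|+\varepsilon,\qquad |\langle\zeta_0,\zeta_1\rangle|<\langle\bar w,K_0^{-1}\bar w\rangle. \tag{8}$$
The second inequality gives $[X_t,X_{t+1}]\ne0$ for all $t$.

**Step 2: observability and controllability.** Call $Y=(w,z)$ *visible at time $t$* if $z\notin\mathbb R\zeta_t$. We claim:

$(\ast)$ *If $Y$ is not visible at time $t$ and $A_tY$ is not visible at time $t+1$, then $Y\in\mathbb RX_t$.*

After subtracting a multiple of $X_t$, we may assume $Y=(w,0)$. The hypothesis then reads
$$\alpha B^\top(w-w_1\bar r)+\varsigma^tw_1(\zeta_t-|\tau|\zeta_{t+1})\in\mathbb R\zeta_{t+1}.$$
The vectors $\zeta_t,\zeta_{t+1}$ are independent and orthogonal to the range of $B^\top$. Hence $w_1=0$ and $B^\top w=0$. Since $\ker B^\top=\mathbb Re_1$, we get $w=0$, which proves $(\ast)$.

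Let $U_t=\{0\}\times\zeta_t^\perp$, and note that $U_{t+2}=U_t$. If $Y$ is orthogonal to $A_{t+1}U_t+U_{t+1}$, then $Y\perp U_{t+1}$ and, by self-adjointness, $A_{t+1}Y\perp U_{t+2}$. By $(\ast)$, $Y\in\mathbb RX_{t+1}$. Since $[X_{t+1},X_{t+2}]\neq0$, it follows that
$$A_{t+1}U_t+U_{t+1}+\mathbb RX_{t+2}=\mathbb R^{n+q}. \tag{9}$$

**Step 3: annihilating the transverse directions.** If $(w,z)$ is visible at time $t$ and $h\perp\zeta_t$, there is a symmetric $N$ with $N\zeta_t=0$ and $Nz=h$. Indeed, write the projection of $z$ on $\zeta_t^\perp$ as $\ell e$, with $\ell>0$ and $\|e\|=1$, and take
$$N=\big(he^\top+eh^\top-\langle h,e\rangle ee^\top\big)/\ell .$$

We show that any $Y\notin\mathbb RX_t$ can be sent onto the line of the reference orbit by at most three maps (7). If $Y$ is not visible, take $N_t=0$. Its image is then visible by $(\ast)$. So suppose that $Y$ is visible at time $t$. By (9) there are $P\in U_t$ and $Q\in U_{t+1}$ with
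$$A_{t+1}(A_tY+P)+Q\in\mathbb RX_{t+2}.$$
The vector $O=(0,o_3)$ lies in every $U_t$ and is fixed by every $A_t$. Replacing $(P,Q)$ by $(P+O,Q-O)$ if needed, we may assume that $A_tY+P$ is visible at time $t+1$. The preceding paragraph then provides $N_t$ and $N_{t+1}$ that produce the corrections $P$ and $Q$.

Now build the product of the maps (7), starting from time $0$. Its range at time $t$ contains $X_t$. If its rank exceeds one, apply the procedure above to a vector of the range outside $\mathbb RX_t$. This maps a plane of the range onto a line, so the rank drops. After finitely many steps the rank is one. Append steps with $N_t=0$ to reach an even length $p\ge4$. The product has the simple eigenvalue $\tau^p\in(0,1)$, with eigenvector $X_0$, and its other eigenvalues are zero.

**Step 4: construction of $\Psi$.** Keep $p$ and take $\delta>0$ small. The rays through $\zeta_0,\dots,\zeta_{p-1}$ are now distinct and still lie in the positive orthant. Replace $N_t$ by $P_tN_tP_t$, where $P_t$ is the orthogonal projector on the new $\zeta_t^\perp$. The product of the maps (7) is continuous in $\delta$ and still sends $X_0$ to $\tau^pX_0$. Its other eigenvalues therefore have modulus less than $\tau^p$. The first inequality in (8) also persists.

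The homogeneous function
$$z\mapsto\langle g_t,z\rangle-\frac{\varsigma^t\|\zeta_t\|^2}{2\alpha\langle\zeta_t,z\rangle}\langle z,N_tz\rangle$$
has gradient $g_t$ and Hessian $-\varsigma^tN_t/\alpha$ at $\zeta_t$. By Hermite interpolation on the hyperplane $\langle\mathbf 1,z\rangle=1$, one polynomial $\psi$ agrees to second order with each of these functions at the corresponding point $\zeta_t/\langle\mathbf 1,\zeta_t\rangle$. Its homogeneous extension $\Psi$ has the required derivatives at every $\zeta_t$. Take for $\mathcal O$ a small conic neighborhood of these points. ∎

### A.3 Proof of Lemma 2.6

Every polynomial is a finite sum of ridge polynomials $P(\langle v,\cdot\rangle)$, because the $j$-th powers of linear forms span the forms of degree $j$. This is a classical device in network approximation [16]. It suffices to treat one term.

Choose a grid $t_0<t_1<\cdots$ on an interval whose interior contains the values of $\langle v,\cdot\rangle$ on the closed unit simplex. Write the piecewise linear interpolant of $P$ as $\hat P(t)=P(t_0)+\sum_sb_s\sigma(t-t_s)$, and consider
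$$P(t_0)\,\sigma(\langle\mathbf 1,z\rangle)+\sum_sb_s\,\sigma(\langle v-t_s\mathbf 1,z\rangle).$$
Let $z$ be in the simplex, let $t=\langle v,z\rangle$, and take any subgradients $\chi_s\in\partial\sigma(t-t_s)$. The corresponding formal gradient and the true gradient are
$$\hat P(t)\mathbf 1+\Big(\sum_sb_s\chi_s\Big)(v-t\mathbf 1)\qquad\text{and}\qquad P(t)\mathbf 1+P'(t)(v-t\mathbf 1).$$
The sum $\sum_sb_s\chi_s$ lies between the one-sided slopes of $\hat P$ at $t$. So the difference tends to zero with the mesh, uniformly in $z$ and in the choice of subgradients.

Choose the grids so that the total error is at most $\eta/2$. The set of formal gradients is locally bounded and has closed graph as a function of the weights and of $z$. Since the simplex is compact, the error is at most $\eta$ for all nearby weights. Homogeneity extends the bound to the orthant. ∎

### A.4 The network

For later use, we first assume only that the data are admissible, that $\xi_1$ is a vertex, that $\phi(\bar\theta,\xi_1)=y_1$, and that $\nabla_\theta\phi(\bar\theta,\xi_1)\ne0$.

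After relabeling the other samples, there is $\nu\in\mathbb R^{d+1}$ such that the numbers $t_i=\langle\nu,\tilde\xi_i\rangle$ satisfy $0=t_1<t_2<\dots<t_n$. Let $q=n+3$, and let $v_2,\dots,v_n$ be orthonormal vectors in $\mathbf 1^\perp\subset\mathbb R^q$. Their entries have modulus less than one. We define a parameter $\bar x$ that depends on a scale $\ell>0$. Unspecified weights are zero.

*First layer.* It consists of $n-1$ gates and $q$ registers:
$$\Gamma_l=\sigma\big(\langle\nu,\tilde\xi\rangle-\tfrac12(t_{l-1}+t_l)\big)\quad(2\le l\le n),\qquad h_j=\sigma(\langle W_j,\tilde\xi\rangle),\quad W_j=\delta\nu\quad(j\le q).$$

*Second layer, coupling units.* For $2\le l\le n$, take two units with preactivations
$$P_l^\pm=\ell\big(\Gamma_l-\langle\mathbf 1\mp v_l,h\rangle\big)$$
and output weights $c_l\pm\ell$. At the sample $\xi_i$, both preactivations equal $\ell(\Gamma_l(\xi_i)-\delta qt_i)$. Fix $\delta>0$ so small that, for $i\ge2$, this is positive if $i\ge l$ and negative otherwise. Fitting the samples $i\ge2$ is then an invertible triangular system for $(c_l)$, and we take its solution. The numbers $\ell c_l$ do not depend on $\ell$, and they vanish if $\bar\theta$ interpolates.

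*Second layer, control units.* For a family $(b_s,u_s)$ chosen below, take units with preactivations $\langle u_s,h\rangle-\Lambda\Gamma_2$ and output weights $b_s/\|\tilde\xi_1\|$. Choose $\Lambda$ so large that these preactivations are negative at all samples $i\ge2$.

**Local form of the residual.** Put $z_j=\langle W_j,\tilde\xi_1\rangle/\|\tilde\xi_1\|$, which defines $Z$. At $\bar x$, no preactivation vanishes at a sample $i\ge2$. So $S_i:=R_i$ is $C^2$ nearby and does not depend on the control units. Put $S_1=\phi(\theta,\xi_1)-y_1$.

At the first sample, the gates are off for all nearby parameters and data. If $z$ has positive entries, the coupling units are off too, because their weights on the registers are negative. Only the control units contribute. Hence (5) holds with
$$\hat g=\sum_sb_s'\,\sigma'(\langle u_s',z\rangle)\,u_s',$$
where $(b_s',u_s')$ is a family near $(b_s,u_s)$ determined by the current weights and data. The term $O(\|z\|)$ in (5) is the derivative with respect to the weights of the control units.

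**The matrices $K_0$ and $B$.** Neither depends on the control units. Suppose that $\langle v,K_0v\rangle=0$. The columns of $J_S$ for the output weights give $v_i=0$ for $i\ge2$, by triangularity. The columns for $\theta$ then give $v_1=0$. So $K_0\succ0$.

The first row of $B$ is zero. For $i\ge2$, its $i$-th row is
$$2\ell\,\frac{\langle\tilde\xi_1,\tilde\xi_i\rangle}{\|\tilde\xi_1\|}\sum_{l=2}^i(\ell v_l-c_l\mathbf 1)^\top .$$
The vectors $\ell v_l-c_l\mathbf 1$ are independent and the data are admissible, so the range of $B$ is $e_1^\perp$. Finally,
$$\mathbf 1+\frac q\ell\sum_lc_lv_l\in\ker B. \tag{10}$$

### A.5 End of the proof

Fix $\alpha\in I$. Since $\bar\theta$ interpolates, $c_l=0$ and $\mathbf 1\in\ker B$. Let $\bar J$ be the Jacobian of the base model at $\bar\theta$. As $\ell\to0$, we have $J_S=[\bar J,0]+O(\ell)$ at $\bar x$. Hence $K_0\to\bar K$ and $B\to0$.

Let $\bar\Pi$ be the spectral projector of $\bar K$ for $\lambda$. The total spectral projector of $K_0$ for the eigenvalues near $\lambda$ tends to $\bar\Pi$. For small $\ell$ these eigenvalues are less than $2/\alpha$, and one of them has a projector with
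$$\|\Pi e_1\|^2\ge\|\bar\Pi e_1\|^2/(2n)>0 .$$
Proposition 2.5 therefore applies, and $\sup_{\mathcal O}\|\nabla\Psi\|$ can be made as small as we wish by taking $\ell$ small. Take $\eta$ from Lemma 2.4, decreased if needed, and choose the control units by Lemma 2.6. The network is then $\eta$-close to $T$. So it holds robustly that the run is successful, has $z_k\in\mathcal O$, and stays in a prescribed neighborhood of $\bar x$.

By (5), $J(x_k)$ is uniformly as close to $[\bar J,0]$ as we wish. The masked residuals have locally bounded second derivatives, so $H(x_k)=J(x_k)^\top J(x_k)+O(\|R(x_k)\|)$. Since $\bar H=\bar J^\top\bar J$, shrinking the neighborhood gives (3).

It remains to make the widths uniform. Robustness gives the conclusion, with the same widths, for all step sizes near $\alpha$. Finitely many such neighborhoods cover $I$. To increase the widths, add first-layer units with zero weights and bias $-1$, and second-layer units with all incoming weights $-1$. Along our runs the registers are active at every sample, so these new units are strictly off, also after a small perturbation. They do not affect the run, and they add only zero blocks to $H$. ∎

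## B Proofs of the filtering results

**Proof of Theorem 2.2.** Let $\bar x$ be the limit, and write $R_k=R(x_k)$, $J_k=J(x_k)$ and $d_k=\|x_k-\bar x\|^2$. The point $\bar x$ is fixed by (1), so $d_k>0$ for all $k$.

For large $k$, the mask $s$ at $x_k$ occurs infinitely often, so $R^s(\bar x)=0$. Taylor's formula gives $J_k(x_k-\bar x)=R_k+O(d_k)$. Suppose that $K(x_k)\succeq(2/\alpha)I$ for all large $k$. Then
$$d_{k+1}=d_k-2\alpha\langle R_k,J_k(x_k-\bar x)\rangle+\alpha^2\|J_k^\top R_k\|^2\ \ge\ (1-C\|R_k\|)\,d_k .$$
Also $\|x_{k+1}-x_k\|^2\ge2\alpha\|R_k\|^2$, so finite length gives $\sum_k\|R_k\|<\infty$. Hence $d_k$ is bounded away from zero, a contradiction. ∎

**Proof of Theorem 2.3.** We first show that preimages of null sets are null, as in [3, 14]. For each $s$, consider the definable set
$$\{(\alpha,x):\det(D-\alpha\operatorname{Jac}g^s(x))=0\}.$$
Its fibers over $x$ are finite, because $D$ is invertible. By the fiber dimension formula [11, Chapter 4], it has dimension at most $m$, and only finitely many of its fibers over $\alpha$ have dimension $m$. Discard these values of $\alpha$. Each $G^s$ is then a local diffeomorphism outside a closed null set, which proves the claim.

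Fix a set $\mathcal A$ of $N$ indices. Call $\bar x$ *bad* if the matrices $\operatorname{Jac}G^s(\bar x)$, $s\in\mathcal A$, share a $(j,\mu)$-cone with $\mu^j>N$. The cone inequalities are open conditions on the matrices. So on a small closed ball around a bad point, they hold for all averages of $\operatorname{Jac}G^s$ along segments.

Let $Q$ be the set of points that have an infinite orbit in this ball under maps from $\mathcal A$. It is compact, being the intersection over $k$ of the sets of points with such an orbit of length $k$. Take two points whose difference lies in $E$ and which stay in the ball under the same word of length $k$. Their difference stays in the cone, and its $E$-component grows by a factor at least $\mu$ at each step. Their initial distance is therefore $O(\mu^{-k})$.

Each slice of $Q$ parallel to $E$ is thus covered by $N^k$ sets of diameter $O(\mu^{-k})$. Its $j$-dimensional measure is $O((N/\mu^j)^k)$ for all $k$, hence zero. By Fubini's theorem, $Q$ is null.

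By Lindelöf's lemma, the interiors of countably many such balls cover the bad points, and there are finitely many sets $\mathcal A$. A run that violates the theorem enters one of the corresponding sets $Q$ after finitely many steps. Its initial point therefore lies in a countable union of null sets. ∎

## C Details for Section 3

**Proof of Proposition 3.1.** Label a vertex of the convex hull as $\xi_1$, set $\bar\theta=y_1$, and use the network of Section A.4 with $\ell$ large. Since $c_l=O(1/\ell)$, the vector in (10) has positive entries. The second derivative of $f$ in the output weight of $P_n^+$ is $P_n^+(\xi_n)^2$, which exceeds $M$ for large $\ell$.

As $S_1=\theta-y_1$, we have $\langle e_1,K_0e_1\rangle=1$. So $K_0$ has an eigenvalue $\lambda\le1<2/\alpha$ with $\Pi e_1\ne0$. Apply Proposition 2.5 and Lemmas 2.6 and 2.4, and make the widths uniform as in Section A.5. ∎

**Proof of Proposition 3.2.** We first build a piecewise linear map of $\mathbb R^3$, and then realize it by the network.

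*The linear pieces.* In coordinates $(s,z,t)$, let
$$u_-=(h,0,0),\qquad u_+=(h,a,0),\qquad v=(c,-b,\delta),\qquad A_\pm=I-u_\pm u_\pm^\top-vv^\top .$$
Let $T=A_\pm$ on $\{\pm z>0\}$. With $F=[u_+,v,u_-]$, expanding gives $I-A_+A_-=FUF^\top$, where $U$ is upper triangular with diagonal $(1,\,2-\|v\|^2,\,1)$. Therefore
$$\det(I-A_+A_-)=h^2a^2\delta^2\,(2-\|v\|^2). \tag{11}$$

Take $h$ large and set
$$c=\tfrac12,\qquad L=h^2+c^2-1,\qquad b=\sqrt{L/(h^2-1)},\qquad \Delta=2-c^2-b^2>0 .$$
For $\delta=0$, the $(s,z)$-block of $A_-$ is $-ee^\top/L$ with $e=(L,-cb)$. The corresponding block of $A_+$ satisfies
$$\langle e,A_+e\rangle=-\|e\|^4/L+2hL\,(abc)-(abc)^2 .$$
Since $h^2L^2-\|e\|^4/L=(1-c^2)L^2-O(L)>0$, we can choose $a$ so that this expression vanishes and $abc>hL$. The $(s,z)$-block of $A_+A_-$ is then nilpotent.

Use $\beta=\delta t$ as third coordinate. The matrices extend continuously to $\delta=0$, where they preserve $\beta$ and $A_+A_-$ has eigenvalues $0,0,1$.

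*The signs.* At $\delta=0$, let $X^-$ be an eigenvector for the eigenvalue $1$, and let $X^+=A_-X^-$. Put
$$r_1^-=hs^-,\qquad r_1^+=hs^++az^+,\qquad r_2^\pm=cs^\pm-bz^\pm+\beta .$$
The two steps of the cycle cancel. With $\Sigma=r_2^++r_2^-$, this gives
$$r_1^+=\frac ba\Sigma,\qquad r_1^-=-\Big(\frac ch+\frac ba\Big)\Sigma,\qquad s^+-s^-=-hr_1^--cr_2^-,\qquad z^+-z^-=br_2^- .$$
Set $\chi=c/(h^2-1)-hb/a$. The inequality $abc>hL$ is equivalent to $\chi>0$. Substituting in $r_2^+-r_2^-=c(s^+-s^-)-b(z^+-z^-)$ and in $az^+=r_1^+-hs^+$ gives
$$r_2^-=\Big(1+\frac{c\chi}{\Delta}\Big)\Sigma,\qquad az^+=\Big(\frac ba+\chi\Big(h-\frac1h+\frac{hc^2}{\Delta}\Big)\Big)\Sigma .$$
If $\Sigma=0$, these identities force $X^-=0$. So we may normalize $\Sigma=1$. Then $z^+>0$. Also $z^+\to0$ as $h\to\infty$, because $\chi=O(h^{-2})$ and $a\to\infty$. Since $br_2^->1$, we get $z^-<0$ for large $h$. Fix such an $h$ with $h^2>M$.

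Now let the five constants be close to $(h,c,a,b,0)$, with $\delta>0$. The product $A_+A_-$ has a simple real eigenvalue $\gamma$ near $1$ and two eigenvalues near $0$. By (11), $\gamma<1$. The signs $z^-<0<z^+$ persist by continuity. So $T$ has an attracting periodic ray of period two.

*The network.* For small $\alpha>0$, take $\xi_1=1/\alpha$ and $\xi_2=-b/(a\alpha)$. Define $\bar x$ by $\theta=a_1=0$ and
$$\big(\langle w_1,\tilde\xi_i\rangle\big)_{i}=\frac{(h,c)}{\sqrt\alpha},\qquad \big(\langle w_2,\tilde\xi_i\rangle\big)_i=(0,1),\qquad a_2=\frac{a}{\sqrt\alpha\,\|\tilde\xi_1\|}.$$
Take the outputs at $\bar x$ as labels. The only kink is at $z=\langle w_2,\tilde\xi_1\rangle/\|\tilde\xi_1\|=0$. For every $\eta>0$, the network is $\eta$-close to the map (4) with $\mathcal O=\mathbb R\setminus\{0\}$ and $\Psi=a\sigma/\sqrt\alpha$. The matrices are
$$\sqrt\alpha\,B=a\frac{\langle\tilde\xi_1,\tilde\xi_2\rangle}{\|\tilde\xi_1\|^2}\,e_2,\qquad \alpha K_0=\binom hc\binom hc^{\!\top}+\alpha\mathbf 1\mathbf 1^\top+\Big(\alpha+\frac{a^2(\xi_1-\xi_2)^2}{\|\tilde\xi_1\|^4}\Big)e_2e_2^\top\succ0 .$$
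Write $\sqrt\alpha B=-b'e_2$ and $\alpha K_0=CC^\top$, with the Cholesky factor $C=\begin{pmatrix}h'&0\\c'&\delta\end{pmatrix}$. As $\alpha\to0$, we have $(h',c',b')\to(h,c,b)$ and $\delta\to0^+$. In the coordinates given by $\sqrt\alpha\,w=C(s,t)^\top$, the map (4) is the piecewise linear map above, with constants $(h',c',a,b',\delta)$. Lemma 2.4 therefore applies for small $\alpha$. Finally, $\partial^2f/\partial a_1^2=(h^2+c^2)/\alpha>M/\alpha$ at $\bar x$, and this inequality holds nearby. ∎

**Proof of Proposition 3.3.** Apply Theorem 2.3 with $D=I$ and $g^s=\nabla f^s$, which are polynomial maps. A mask used infinitely often agrees with the signs of all nonzero preactivations at the limit, so $N\le2^\kappa$.

Let $E$ be spanned by the top $j$ eigenvectors of the reference matrix, and let $F=E^\perp$. If $\|v_F\|\le\|v_E\|$, then $\|v\|\le\sqrt2\|v_E\|$. Each limiting Jacobian $A_s$ therefore satisfies
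$$\|(A_sv)_E\|\ge\big(\alpha\lambda_j-1-\sqrt2\,\alpha\varepsilon\big)\|v_E\|,\qquad \|(A_sv)_F\|\le\big(\max(1,\alpha\lambda_{j+1}-1)+\sqrt2\,\alpha\varepsilon\big)\|v_E\| .$$
By the gap assumption, these matrices share a $(j,\mu)$-cone with $\mu=\alpha\lambda_j-1-\tfrac32\alpha\varepsilon>1$. Hence $\mu^j\le2^\kappa$, which is the stated bound. ∎
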